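# Sparse Recovery with Coherent Matrices: The Squared $\ell_1/\ell_2$ Model Stops at Effective Sparsity Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\tau_2$-model estimates a sparse signal by minimizing the effective sparsity $\tau_2=\|\cdot\|_1^2/\|\cdot\|_2^2$. Its standard coherent test matrix is the $m\times n$ oversampled discrete cosine matrix with coherence parameter $E$. We ask which signals the model recovers from this matrix. For every choice of frequencies, and $n\ge mE/2$, the optimal value of the model is at most $2+O(E^{-2})$, so no signal of larger effective sparsity is a solution. For the customary $64\times1024$ matrix with $E=20$, three spikes of equal magnitude are already too many. The constant $2$ is sharp: for a well-separated signal and enough random frequencies, the signal minimizes Dinkelbach's auxiliary problem for every parameter in $[0,2]$.

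Local recovery is governed by $\kappa(x)=\|x\|_1\|x\|_\infty/\|x\|_2^2$, with threshold $2+2\pi^2E^{-2}+O(E^{-3})$. Below the threshold, the signal is a strict local minimizer. Above it, the signal is not stationary, and the linearized Dinkelbach iteration leaves it even when started there. For many spikes, log-uniform amplitudes fall just below the threshold and Gaussian amplitudes far above it.

## 1 Introduction

Compressive sensing seeks a sparse vector $x\in\mathbb R^n$ from data $b\in\mathbb R^m$ with $\|Ax-b\|_2\le\epsilon$, where $m\ll n$. Basis pursuit does so by minimizing the $\ell_1$ norm. A scale-invariant alternative is the effective sparsity $\tau_2(z)=\|z\|_1^2/\|z\|_2^2$ of [6]. Jia, Prater-Bennette, Shen and Tripp [5] studied the resulting **$\tau_2$-model**
$$
\bar\alpha=\inf\{\tau_2(z):\ \|Az-b\|_2\le\epsilon\}, \tag{$P_\epsilon$}
$$
whose solutions are those of the $\ell_1/\ell_2$-model of [9, 11, 16].

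A main argument for these models is their behavior on coherent matrices. Following [3], the usual test is the **oversampled DCT matrix**
$$
A_{ij}=\frac1{\sqrt m}\cos(j\theta_i),\qquad \theta_i=\frac{2\pi w_i}{E},\qquad w\in[0,1]^m, \tag{1}
$$
whose coherence grows with $E$. On this matrix, local algorithms started from the basis pursuit solution perform well, particularly for signals of high dynamic range [5, 9, 11]. Such experiments do not show that the ground truth solves the model. In [9, 11], a model failure is recorded only when the algorithm happens to find a point with a smaller ratio.

The available theory rests largely on the number
$$
\alpha^*=\min\{\tau_2(v):\ v\in\operatorname{Ker}(A),\ v\ne0\}.
$$
Exact recovery of $s$-sparse signals is known when $\alpha^*>9s$ [12, 17]; see [14] for other ratios. The existence theorems of [5, 16] need $\alpha^*>s$. The local optimality results of [9, 12] use strengthened null space properties, as does the recent analysis of $\|z\|_1^2-\alpha\|z\|_2^2$ for $\alpha\le1$ in [15]. The results of [13] on coherent dictionaries assume nonnegativity, which $(P_\epsilon)$ does not impose. It was observed in [9] that the ratio tends to create a spuriously large entry, but we know of no recovery threshold for the matrix (1).

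In this paper we ask when the ground truth is a global or a local solution of $(P_\epsilon)$ for this matrix. Suppose that the spikes are well separated and lie away from the ends of the grid, that $w$ is uniformly random, and that $s\log(2s)\log n\lesssim m\le 2n/E$. Basis pursuit then recovers $x$ whatever its amplitudes. For the noiseless $\tau_2$-model we prove that, with high probability and apart from windows of width $O(E^{-2})$,
$$
x\text{ is a global minimizer}\iff\tau_2(x)\le2,
$$
$$
x\text{ is a local minimizer}\iff\kappa(x):=\frac{\|x\|_1\|x\|_\infty}{\|x\|_2^2}\le2 .
$$
The negative halves hold for every $w$ and every noise level. The quantity $\kappa$ was introduced in [12], where it enters a sufficient condition for local optimality.

It is well known that low-pass matrices nearly annihilate some concentrated vectors [1]. Our negative results need vectors that are annihilated exactly, however ill-conditioned $A$ is. We obtain them by truncating a Fourier series without increasing any coefficient. The positive results use a dual certificate for the nonconvex function $\|z\|_1^2-2\|z\|_2^2$. To construct it we borrow the interpolation of values and derivatives from [1], its randomized form from [10], and the golfing scheme of [4], which was applied to spike recovery in [8].

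Section 2 recalls Dinkelbach's procedure. Section 3 bounds $\alpha^*$, and Section 4 shows that the bound is sharp. Section 5 treats local minimizers and the algorithm of [5]. Section 6 applies the results to the usual test signals, and Section 7 concludes.

## 2 Dinkelbach's Procedure

Throughout, $A$ is given by (1) with $E>2$ and $n\ge2$, and $\mathcal R$ is its row space. The ground truth $x\neq0$ has support $S$, sparsity $s=|S|$ and signs $\sigma_i=\operatorname{sgn}(x_i)$. We assume $\|Ax-b\|_2\le\epsilon<\|b\|_2$. The standard basis vectors are denoted by $e_k$.

The Dinkelbach-induced function of $(P_\epsilon)$ is
$$
F(\alpha)=\inf\{\|z\|_1^2-\alpha\|z\|_2^2:\ \|Az-b\|_2\le\epsilon\}. \tag{$Q_\epsilon$}
$$
The algorithm of [5] linearizes the concave term:
$$
x^{(k+1)}\in\arg\min\{\|z\|_1^2-2\alpha^{(k)}\langle x^{(k)},z\rangle:\ \|Az-b\|_2\le\epsilon\},\qquad \alpha^{(k)}=\tau_2(x^{(k)}). \tag{2}
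$$
We use four facts from [5, Sections 3.1 and 5.1].

- **(F1)** $\bar\alpha\le\alpha^*$, and $F(\alpha)=-\infty$ for $\alpha>\alpha^*$. For any $\epsilon$, this follows by letting $t\to\infty$ in $x+tv$ with $v\in\operatorname{Ker}(A)$.
- **(F2)** If $z$ is a stationary point of $(P_\epsilon)$, in particular a local minimizer, then $\xi-\frac{\|z\|_1}{\|z\|_2^2}z\in\mathcal R$ for some $\xi\in\partial\|\cdot\|_1(z)$.
- **(F3)** In (2), $\xi-\frac{\alpha^{(k)}}{\|x^{(k+1)}\|_1}x^{(k)}\in\mathcal R$ for some $\xi\in\partial\|\cdot\|_1(x^{(k+1)})$.
- **(F4)** In (2), with a feasible starting point, $\alpha^{(k+1)}\le\alpha^{(k)}\big(1-\|x^{(k+1)}-x^{(k)}\|_2^2/\|x^{(k+1)}\|_2^2\big)$.

## 3 Theoretical Analysis for the Kernel of the Sensing Matrix

In this section $w\in[0,1]^m$ is arbitrary.

### 3.1 A Truncation That Does Not Increase Coefficients

We begin with a way to shorten a cosine series while keeping its values at finitely many points. It uses polynomials with nonnegative coefficients and prescribed zeros, a classical device; see [7].

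**Lemma 1.** *Let $c_k=\int_0^1r^k\,d\mu(r)$ for $k\ge1$, where $\mu$ is a positive measure on $(0,1)$ and $\sum_kc_k<\infty$. Let $d\ge2$ and $N\ge0$ be integers, and let $\varphi_1,\dots,\varphi_M\in[\pi/d,\,2\pi-\pi/d]$. Then there are numbers $0\le\tilde c_k\le c_k$, with $\tilde c_k=c_k$ for $k\le N$ and $\tilde c_k=0$ for $k>N+Md$, such that*
$$
\sum_{k\ge1}\tilde c_k\cos k\varphi_i=\sum_{k\ge1}c_k\cos k\varphi_i,\qquad i=1,\dots,M .
$$

*Proof.* By symmetry we may assume $\varphi_i\le\pi$. For $\varphi\in[\pi/d,\pi)$ and $l=\lceil\pi/\varphi\rceil\le d$, the polynomial
$$
\sin\varphi-\sin(l\varphi)\,\zeta^{l-1}+\sin((l-1)\varphi)\,\zeta^l
$$
vanishes at $\zeta=e^{\mathrm i\varphi}$. Its coefficients are nonnegative because $(l-1)\varphi<\pi\le l\varphi<2\pi$. For $\varphi=\pi$ we use $1+\zeta$ instead. Let $W(\zeta)=\sum_lW_l\zeta^l$ be $\zeta^N$ times the product of these $M$ polynomials.

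For $0<r<1$ and $|\zeta|=1$, comparing coefficients gives
$$
\Big(1-\frac{W(\zeta)}{W(1/r)}\Big)\sum_{k\ge1}r^k\zeta^k=\sum_{k\ge1}q_k(r)\,r^k\zeta^k,\qquad q_k(r)=\frac{\sum_{l\ge k}W_lr^{-l}}{W(1/r)}. \tag{3}
$$
Here $0\le q_k\le1$, with $q_k=1$ for $k\le N$ and $q_k=0$ for $k>\deg W$. Set $\tilde c_k=\int q_k(r)r^k\,d\mu(r)$. Evaluating (3) at $\zeta=e^{\mathrm i\varphi_i}$, integrating and taking real parts proves the claim. $\square$

### 3.2 An Upper Bound for $\alpha^*$

For an integer $L$ with $3\le L<E/2$, define
$$
\gamma=\frac\pi L,\qquad J=mL\Big\lceil\frac{E}{E-2L}\Big\rceil,\qquad \alpha_L=\frac{(1+\cos\gamma+\sin^2\gamma)^2}{1+\cos^2\gamma}=2+\frac{2\pi^2}{L^2}+O(L^{-4}). \tag{4}
$$
For $E\ge12$, the choice $L=\lfloor E/4\rfloor$ gives $J\le mE/2$ and $\alpha_L=2+O(E^{-2})$.

**Theorem 1.** *The following statements hold for every $w\in[0,1]^m$.*

*(i) If $n\ge J$, then $\alpha^*\le\alpha_L$.*

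*(ii) For any $E>2$, put $Q=E/(E-2)$. If $n\ge20mQ$, then $\alpha^*\le20Q$.*

*Proof.* Item (i): For $0<a<1$, the Fourier series of $\cos a\psi$ on $[-\pi,\pi]$ reads
$$
\frac{\pi a}{\sin\pi a}\cos a\psi=1-\sum_{k\ge1}c_k(a)\cos k(\pi-\psi), \tag{5}
$$
where
$$
c_k(a)=\frac{2a^2}{k^2-a^2}=\int_0^1r^{k-1}a\,(r^{-a}-r^a)\,dr .
$$
Take $\psi=L\theta$, subtract (5) with $a=2/L$ from (5) with $a=1/L$, and multiply by $\sin\gamma\cos\gamma/\gamma$. For $0\le\theta\le\gamma$ this gives
$$
\cos\gamma\cos\theta-\cos2\theta=\sum_{k\ge1}\beta_k\cos k(\pi-L\theta),\qquad \beta_k=\frac{\sin\gamma\cos\gamma}{\gamma}\big(c_k(2/L)-c_k(1/L)\big).
$$
Setting $\theta=\gamma$ shows that $\sum_k\beta_k=\sin^2\gamma$. Since $a(r^{-a}-r^a)$ increases with $a$, the sequence $\beta_k$ has the form required in Lemma 1.

Let $d=\lceil E/(E-2L)\rceil$. The points $\varphi_i=\pi-L\theta_i$ lie in $[\pi/d,\pi]$. Apply Lemma 1 to them with $N=0$, and put
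$$
v=(\cos\gamma)\,e_1-e_2-\sum_{k=1}^{md}(-1)^k\tilde\beta_k\,e_{kL}. \tag{6}
$$
The largest index is $mdL=J\le n$, and $Av=0$. Moreover, $\|v\|_1\le1+\cos\gamma+\sin^2\gamma$ and $\|v\|_2^2\ge1+\cos^2\gamma$. Hence $\tau_2(v)\le\alpha_L$.

Item (ii): Put $\varphi_i=\pi-\theta_i\in[\pi/Q,\pi]$ and $a=\pi/(4Q)$. The sequence $c_k=k^{-2}=\int_0^1r^{k-1}\log(1/r)\,dr$ satisfies
$$
\sum_kc_k\cos k\varphi=\frac{\pi^2}6-\frac{\pi\varphi}2+\frac{\varphi^2}4,\qquad0\le\varphi\le2\pi .
$$
Apply Lemma 1 to the $5m$ points $\varphi_i+la$, $l\in\{0,\pm1,\pm2\}$, with $d=\lceil2Q\rceil$ and $N=\lfloor4Q\rfloor$. Since $N+5md\le n$, we can define $v\in\mathbb R^n$ by $v_k=(-1)^k\tilde c_k\sin^4(ka/2)$.

The fourth central difference of $\cos k\varphi$ with step $a$ is $16\sin^4(ka/2)\cos k\varphi$, and that of a quadratic is zero. Thus $Av=0$. From $8\sin^4(ka/2)=3-4\cos ka+\cos2ka$ and the displayed series, we get $\|v\|_1\le\pi a/8$.

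There are at least $\lfloor 2Q\rfloor\ge4Q/3$ integers $k\in[2Q,4Q]$. Because $\sin^2y\ge2y/\pi$ on $[\pi/4,\pi/2]$, each of them has $|v_k|\ge a^2/\pi^2$. Therefore $\tau_2(v)\le3\pi^4Q/16<20Q$. $\square$

For Gaussian matrices, $\alpha^*$ is at least of order $m/(1+\log(n/m))$ with high probability; see [5, Section 3.2]. By item (ii), this growth in $m$ is lost as soon as $E>2$. Item (i) has the following consequence for recovery.

**Corollary 1.** *Let $n\ge J$. If $\tau_2(x)>\alpha_L$, then $x$ does not solve $(P_\epsilon)$. Every solution $\hat x$ satisfies*
$$
\|\hat x-x\|_2^2\ \ge\ \|x\|_2^2-\alpha_L\|x\|_\infty^2 .
$$

*Proof.* By (F1), $\bar\alpha\le\alpha_L$. For any $z\ne0$,
$$
\|z-x\|_2^2\ge\|x\|_2^2-\frac{\langle x,z\rangle^2}{\|z\|_2^2}, \tag{7}
$$
and the last fraction is at most $\tau_2(z)\|x\|_\infty^2$. $\square$

For $s$ spikes of equal magnitude, the relative error of any solution is thus at least $(1-\alpha_L/s)^{1/2}$ when $s>\alpha_L$.

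**Example 1.** The experiments of [5, 9, 11] use $m=64$ and $n=1024$. Theorem 1(i) gives the following bounds for every realization of $w$.

| $E$ | $L$ | $J$ | bound on $\alpha^*$ and $\bar\alpha$ |
|---|---|---|---|
| 10 | 3 | 576 | 4.05 |
| 15 | 5 | 960 | 2.81 |
| 20 | 5 | 640 | 2.81 |

Any successful trial with $\tau_2(x)$ above these values has recovered a point that does not solve the model. In an example with $E=15$ in [11, Section V-A], three algorithms agree on a ratio of about $3.06$, that is, $\tau_2\approx9.4$. The infimum in that example is below $2.81$.

The condition $\alpha^*>9s$ fails for these matrices even when $s=1$. The vector (6) also violates the null space property of order two.

**Remark 1.** With noise, the restriction on $m$ can be dropped. Use $W=(1+\zeta)^N$, $N=\lfloor n/L\rfloor$, in (3). The construction (6), with the sum running to $N$, then gives $\tau_2(v)\le\alpha_L$, $\|v\|_2\ge1$ and $\|Av\|_2\le\sin^N(\pi L/E)$ for every $m$. So $x+tv$ is feasible for $t=(\epsilon-\|Ax-b\|_2)/\sin^N(\pi L/E)$. Whenever $t>\|x\|_1$, it follows that
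$$
\bar\alpha\le\alpha_L\Big(\frac{t+\|x\|_1}{t-\|x\|_1}\Big)^2 .
$$

## 4 The Dinkelbach-Induced Function Is Affine on $[0,2]$

In this section $\epsilon=0$, and $w$ is uniformly distributed on $[0,1]^m$. We first give a deterministic condition for $x$ to solve $(Q_0)$ with $\alpha=2$, and then verify it.

### 4.1 A Certificate for Problem $(Q_0)$

**Lemma 2.** *Suppose that the columns of $A$ indexed by $S$ are independent. Suppose that $\mathcal R$ contains vectors $\eta^i$ $(i\in S)$ and $\rho^{j,\varsigma}$ $(j\notin S,\ \varsigma=\pm1)$, all of $\ell_\infty$ norm at most one, such that*
$$
\eta^i_i=\sigma_i,\qquad\eta^i_k=-\sigma_k\quad(k\in S\setminus\{i\}), \tag{8}
$$
$$
\rho^{j,\varsigma}_j=\varsigma,\qquad\sigma_i\rho^{j,\varsigma}_i<\varsigma\,\eta^i_j\quad(i\in S). \tag{9}
$$
*Then $x$ is the unique minimizer of $\|z\|_1^2-2\|z\|_2^2$ subject to $Az=Ax$.*

*Proof.* For $j\in S$, define $\rho^{j,\varsigma}=\varsigma\sigma_j\eta^j$. By (8), this vector satisfies (9) with equality in place of the inequality.

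Let $Az=Ax$ and $z\ne x$. For $j\in\operatorname{supp}(z)$, take $\varsigma=\operatorname{sgn}(z_j)$ and $\rho=\rho^{j,\varsigma}$. Since $\rho\in\mathcal R$,
$$
2|z_j|-\|z\|_1\le\langle\rho,z\rangle=\langle\rho,x\rangle\le\varsigma\sum_{i\in S}|x_i|\,\eta^i_j .
$$
The last inequality is strict for $j\notin S$. By independence of the columns, $\operatorname{supp}(z)$ contains such a $j$. Multiplying by $|z_j|$ and summing over $j$, we obtain
$$
2\|z\|_2^2-\|z\|_1^2<\sum_{i\in S}|x_i|\langle\eta^i,z\rangle .
$$
Finally, $\langle\eta^i,z\rangle=\langle\eta^i,x\rangle=2|x_i|-\|x\|_1$. The right side therefore equals $2\|x\|_2^2-\|x\|_1^2$. $\square$

### 4.2 Interpolation in the Row Space

Write $t_j=j/E$, and let $\mathcal V$ be the span of the functions $t\mapsto\cos(2\pi w_it)$. Each $h\in\mathcal V$ gives a vector $(h(t_j))_{j\le n}\in\mathcal R$. We use the norm
$$
\|f\|_*=\max_{0\le l\le4}\ \sup_{|t|\le n}|f^{(l)}(t)| .
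$$
The spectrum of $f$ is the support of $\hat f(w)=\int f(t)e^{-2\pi\mathrm iwt}dt$.

**Definition 1.** A finite set $T\subset(0,n]$ is *$\Delta$-separated* if its points are at distance at least $\Delta$ from one another and from $0$. The signal $x$ is $\Delta$-separated if $\{t_i:i\in S\}$ is.

Let $K$ be the square of the Fourier transform of a fixed smooth even probability density supported in $[-\frac14,\frac14]$. Then $K$ is an even Schwartz function with spectrum in $[-\frac12,\frac12]$. For some $c_0>0$,
$$
K(0)=1,\qquad K''(0)<0,\qquad 0\le K(t)\le1-c_0\min\{1,t^2\}.
$$
Let $\mathcal P_B$ be the class of real Schwartz functions $P$ with spectrum in $[-1,1]$ and $|P^{(l)}(t)|\le B/(1+t^2)$ for $0\le l\le4$. We call its members *profiles*. Fix $B_0\ge1$ such that $(y+y't)K(t)\in\mathcal P_{B_0}$ whenever $|y|,|y'|\le1$.

Given a $\Delta$-separated set $T$ with $\Delta\ge1$, and profiles $P_p\in\mathcal P_B$ for $p\in T$, form the even function
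$$
f(t)=\sum_{p\in T}\big(P_p(t-p)+P_p(-t-p)\big). \tag{10}
$$
Let $t\ge0$, and let $p$ be a point of $T$ nearest to $t$. On each side of $t$, the other points of $T\cup(-T)$ are at distances at least $\Delta/2,3\Delta/2,\dots$. Hence
$$
|f^{(l)}(t)-P_p^{(l)}(t-p)|\le10B/\Delta^2,\qquad0\le l\le4. \tag{11}
$$
In particular, $f$ and its first four derivatives are bounded by $11B$. Also $\|f\|_{L^1}\le2\pi B|T|$.

The next lemma approximates such functions by members of $\mathcal V$.

**Lemma 3.** *Let $f$ be a real even Schwartz function with spectrum in $[-1,1]$, $\|f\|_{L^\infty}\le M$ and $\|f\|_{L^1}\le Ms$. For $I\subset\{1,\dots,m\}$, put*
$$
f_I(t)=\frac2{|I|}\sum_{i\in I}\hat f(w_i)\cos(2\pi w_it).
$$
*If $|I|\ge C(M,\delta)\,s\log n$, then $\|f_I-f\|_*\le\delta$ with probability at least $1-n^{-10}$.*

*Proof.* By Fourier inversion, $\mathbb Ef_I^{(l)}(t)=f^{(l)}(t)$. We have $|\hat f|\le Ms$ and $\int\hat f^2=\int f^2\le M^2s$. For fixed $t$ and $l\le4$, Bernstein's inequality therefore gives
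$$
\Pr\big(|f_I^{(l)}(t)-f^{(l)}(t)|>\delta/2\big)\le2e^{-c|I|/s},\qquad c=c(M,\delta)>0 .
$$
The derivatives of $f$ and $f_I$ of order at most five are bounded by $2(2\pi)^5Ms$. It thus suffices to take a union bound over a grid in $[-n,n]$ with $O_{M,\delta}(ns)$ points, and $s\le n$. $\square$

We now make the approximation exact to first order on $T$.

**Lemma 4.** *For $B\ge1$ and $\delta>0$ there are constants $\Delta(B,\delta)\ge1$ and $C$ with the following property. Let $T$ be $\Delta(B,\delta)$-separated with $1\le|T|\le s+1$, let $P_p\in\mathcal P_B$ for $p\in T$, and let $m\ge Cs\log(2s)\log n$. With probability at least $1-n^{-4}$, there is $h\in\mathcal V$ such that*
$$
|h(t)-P_p(t-p)|\le\delta\,\big(1-K(t-p)\big) \tag{12}
$$
*whenever $t\in[0,n]$ and $p$ is a point of $T$ nearest to $t$.*

*Proof.* Put $N=2|T|$ and $\Pi g=(g(p),g'(p))_{p\in T}\in\mathbb R^N$. For $y=(y_p,y_p')_{p\in T}$, let $Hy$ be the sum (10) with profiles $(y_p+y_p't)K(t)$. Set $\delta'=c_0\delta/(98B_0)$, and choose $\Delta$ with $\Delta^2\ge\max\{40B_0,\,10B/\delta'\}$. By (11),
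$$
\|\Pi Hy-y\|_\infty\le\tfrac14\|y\|_\infty .
$$
Let $q=\lceil\log_2(2N)\rceil$, and take disjoint blocks of indices $I_0,\dots,I_q$ of size $\lfloor m/(q+1)\rfloor$.

Suppose that $y^0=y$ depends only on the frequencies in $I_0$. For $k=1,\dots,q$, define
$$
g_k=(Hy^{k-1})_{I_k},\qquad y^k=y^{k-1}-\Pi g_k .
$$
Conditionally on the earlier blocks, Lemma 3 gives $\|g_k-Hy^{k-1}\|_*\le\frac14\|y^{k-1}\|_\infty$, except with probability $n^{-10}$. Then $\|y^k\|_\infty\le\frac12\|y^{k-1}\|_\infty$ and $\|g_k\|_*\le12B_0\|y^{k-1}\|_\infty$. So $G(y)=\sum_kg_k\in\mathcal V$ satisfies
$$
\|G(y)\|_*\le24B_0\|y\|_\infty,\qquad\|\Pi G(y)-y\|_\infty\le\frac{\|y\|_\infty}{2N}. \tag{13}
$$

Let $f$ be the sum (10) for the given profiles. By Lemma 3 we may assume $\|f_{I_0}-f\|_*\le\delta'$. The residual
$$
y^*=(P_p(0),P_p'(0))_{p\in T}-\Pi f_{I_0}
$$
then has $\|y^*\|_\infty\le2\delta'$. Apply (13) to $y^*$ and to $e_1,\dots,e_N$. The matrix with columns $\Pi G(e_k)$ differs from the identity by at most $\frac12$ in the $\ell_\infty$ operator norm. Hence there are coefficients $|a_k|\le\|y^*\|_\infty/N$ such that
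$$
g=G(y^*)+\sum_ka_kG(e_k)
$$
satisfies $\Pi g=y^*$. By (13), $\|g\|_*\le96B_0\delta'$.

Take $h=f_{I_0}+g$. The function $h(t)-P_p(t-p)$ and its derivative vanish at $p$. On the part of $[0,n]$ nearest to $p$, this function and its second derivative are bounded by $98B_0\delta'=c_0\delta$. Taylor's formula gives (12). Lemma 3 was used $1+q(N+1)\le n^6$ times, which gives the stated probability. $\square$

Near the origin a peak interacts with its mirror image, and a separate construction is needed.

**Lemma 5.** *For $\Delta_1\ge1$ there are constants $\Delta'$ and $C$ with the following property. Let $T$ be $\Delta'$-separated with $1\le|T|\le s$, let $\omega_p=\pm1$ for $p\in T$, let $0<u\le\Delta_1$, and let $m\ge Cs\log n$. With probability at least $1-n^{-4}$, there is $h\in\mathcal V$ such that*
$$
h(u)=1,\qquad|h|\le1\ \text{on }[0,n],\qquad\omega_ph(p)\ge\tfrac13\quad(p\in T).
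$$

*Proof.* All constants in this proof depend only on $\Delta_1$. For a large enough $\ell\ge1$ and some $c>0$, the function $\psi(t)=K(t/\ell)$ satisfies $\psi\ge\frac23$ and $\psi'(t)\le-ct$ on $[0,2\Delta_1]$. It also satisfies $\psi(t)\le\psi(2\Delta_1)$ for $t\ge2\Delta_1$. Put
$$
P=1-\big(1-\psi/\psi(u)\big)^2 .
$$
This is an even Schwartz function with spectrum in $[-1,1]$, $P(u)=1$ and $0\le P\le\min\{1,3\psi\}$. For some $c_1>0$,
$$
1-P(t)\ge c_1(t^2-u^2)^2\ \text{ on }[0,2\Delta_1],\qquad1-P(t)\ge c_1\ \text{ on }[2\Delta_1,\infty). \tag{14}
$$

Let $f$ be the sum (10) with profiles $\omega_pK/2$, and let $\delta>0$ be small. For a large enough $\Delta'\ge4\Delta_1$:

- the derivatives of $f$ of orders $0$ to $4$ are bounded by $\delta$ on $[-\Delta'/2,\Delta'/2]$;
- $|f|\le\frac12+\delta$ everywhere, and $\omega_pf(p)\ge\frac12-\delta$;
- $P\le\delta$ on $[\Delta'/2,\infty)$.

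Lemma 3 provides $h_0,h_1\in\mathcal V$ with $\|h_0-P-f\|_*\le\delta$ and $\|h_1-\psi\|_*\le\delta$. All these functions are even and $P'(u)=0$. Consequently $|h_0'(u)|\le2\delta u$ and $h_1'(u)\le-(c-\delta)u$. There is thus $\mu=O(\delta)$ such that $h_2=h_0+\mu h_1$ satisfies $h_2'(u)=0$ and $\|h_2-P-f\|_*=O(\delta)$.

Let $\chi=h_2-P$. The function $\chi-\chi(u)$ has double zeros at $\pm u$, and its fourth derivative is $O(\delta)$ on $[-2\Delta_1,2\Delta_1]$. The Hermite remainder formula gives
$$
|\chi(t)-\chi(u)|\le O(\delta)\,(t^2-u^2)^2
$$
on that interval. By (14), $h_2\le h_2(u)$ there when $\delta$ is small.

Next, $h_2(u)=1+O(\delta)$. We have $h_2\le1-c_1+O(\delta)$ on $[2\Delta_1,\Delta'/2]$, and $h_2\le\frac12+O(\delta)$ on $[\Delta'/2,n]$. Also $h_2\ge-\frac12-O(\delta)$ on $[0,n]$, and $\omega_ph_2(p)\ge\frac12-O(\delta)$. For small $\delta$, the function $h=h_2/h_2(u)$ has the required properties. $\square$

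### 4.3 Exact Recovery

We can now construct the certificate of Lemma 2.

**Theorem 2.** *There are absolute constants $\Delta_0$ and $C_0$ with the following property. Let $x$ be $\Delta_0$-separated, let $b=Ax$, and let $m\ge C_0s\log(2s)\log n$. With probability at least $1-1/n$, the signal $x$ is the unique minimizer in $(Q_0)$ for every $\alpha\in[0,2]$. In particular,*
$$
F(\alpha)=\|x\|_1^2-\alpha\|x\|_2^2\qquad(0\le\alpha\le2),
$$
*$\alpha^*\ge2$, and $x$ is the unique solution of $(P_0)$ if $\tau_2(x)\le2$.*

*Proof.* We use Lemma 4 with $\delta=\frac18$ throughout. Put $\Delta_1=\Delta(B_0,\frac18)$. The functions
$$
\pm K(t)\pm\tfrac12\big(1-K(t)\big)K(t-u),\qquad|u|\le\Delta_1,
$$
lie in a single class $\mathcal P_{B_1}$ with $B_1\ge B_0$. Take $\Delta'$ from Lemma 5. Choose $\Delta_0\ge\max\{\Delta',\,2\Delta_1+\Delta(B_1,\frac18)\}$ so large that $K\le\frac18$ on $[\Delta_0-\Delta_1,\infty)$. Write $T_0=\{t_i:i\in S\}$.

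For $r\in[-1,1]^S$, apply Lemma 4 to $T_0$ with profiles $r_iK$. This gives $\eta\in\mathcal R$ with
$$
\eta_i=r_i\quad(i\in S),\qquad|\eta_j|<1\quad(j\notin S). \tag{15}
$$
Let $\eta^0$ correspond to $r=\sigma$, and let $\eta^i$ correspond to the values in (8). On $S$ we have $\eta^0+\eta^i=2\sigma_ie_i$, so the columns indexed by $S$ are independent. Any feasible $z\neq x$ therefore has a nonzero entry outside $S$, and
$$
\|z\|_1>\langle\eta^0,z\rangle=\|x\|_1 .
$$
This is the assertion for $\alpha=0$.

Now fix $j\notin S$ and $\varsigma=\pm1$. Let $i_0\in S$ be nearest to $j$, and put $u=t_{i_0}-t_j\ne0$. We construct $\rho=\rho^{j,\varsigma}$ in three cases.

*Case 1: $|u|\ge\Delta_1$ and $t_j\ge\Delta_1$.* Apply Lemma 4 to $T_0\cup\{t_j\}$, with the profile $\varsigma K$ at $t_j$ and $-\sigma_iK$ at $t_i$. Then $\|\rho\|_\infty\le1$, $\rho_j=\varsigma$, and $\sigma_i\rho_i=-1<\varsigma\eta^i_j$ by (15).

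*Case 2: $|u|<\Delta_1$.* Apply Lemma 4 to the set obtained from $T_0$ by replacing $t_{i_0}$ with $t_j$. Use $-\sigma_iK$ at $t_i$ for $i\ne i_0$, and at $t_j$ use
$$
P(t)=\varsigma K(t)-\tfrac12\sigma_{i_0}\big(1-K(t)\big)K(t-u).
$$
Since $|P|\le K+\frac12(1-K)$, estimate (12) gives $\|\rho\|_\infty\le1$ and $\rho_j=\varsigma$. For $i\ne i_0$, inequality (9) holds as in Case 1. The point of the new set nearest to $t_{i_0}$ is $t_j$. Applying (12) to $\rho$ and then to $\eta^{i_0}$, we get
$$
\sigma_{i_0}\rho_{i_0}\le\varsigma\sigma_{i_0}K(u)-\tfrac38\big(1-K(u)\big)<\varsigma\sigma_{i_0}K(u)-\tfrac18\big(1-K(u)\big)\le\varsigma\eta^{i_0}_j .
$$

*Case 3: $t_j<\Delta_1$.* Here $K(u)\le\frac18$, so $|\eta^i_j|\le\frac14$ for all $i\in S$ by (12). Take $h$ from Lemma 5 for the set $T_0$, with its peak at $t_j$ and $\omega_{t_i}=-\varsigma\sigma_i$. The vector $\rho$ given by $\varsigma h$ satisfies $\sigma_i\rho_i\le-\frac13<\varsigma\eta^i_j$.

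We have used Lemmas 4 and 5 at most $2n$ times, so all the vectors exist with probability at least $1-1/n$. Lemma 2 then gives the assertion for $\alpha=2$. For $0<\alpha<2$, the objective is a convex combination of those for $\alpha=0$ and $\alpha=2$.

Since $F(2)$ is finite, (F1) gives $\alpha^*\ge2$. If $\tau_2(x)\le2$, taking $\alpha=\tau_2(x)$ shows that $\tau_2(z)>\tau_2(x)$ for every feasible $z\ne x$. $\square$

The case $\alpha=0$ is a basis pursuit guarantee of a known type [8, 10]. The contribution of Theorem 2 is the range up to $\alpha=2$. When $n\ge J$, Theorem 1 shows that $F=-\infty$ beyond $\alpha_L$. Together the two theorems determine $F$ on $[0,\infty)$ outside the interval $(2,\alpha_L]$.

## 5 Local Minimizers and the Algorithm for the $\tau_2$-Model

Theorem 1 does not prevent $x$ from being a local minimizer at which (2) stops. We now determine when this happens.

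### 5.1 Departure from the Ground Truth

Here $w$ and $\epsilon$ are arbitrary, and $L,\gamma,J$ are as in (4). A bounded band-limited function cannot fall from its maximum faster than a cosine, a principle due to M. Riesz; see also [2]. We need a version for vectors that are known to be bounded only on a finite grid.

**Lemma 6.** *Let $\eta\in\mathcal R$, and suppose that $|\eta_j|=\|\eta\|_\infty$ with $J<j\le n-J$. Then*
$$
\max\{|\eta_{j-1}|,|\eta_{j+1}|\}\ge\|\eta\|_\infty\cos\gamma .
$$

*Proof.* Let $c_k=c_k(1/L)$. Setting $\psi=\pi$ in (5) gives $\sum_kc_k=1-\gamma\cot\gamma$. Applying Lemma 1 as in the proof of Theorem 1(i), we obtain
$$
\frac\gamma{\sin\gamma}\cos\theta_i=1-\sum_{k\le J/L}(-1)^k\tilde c_k\cos(kL\theta_i),\qquad i=1,\dots,m .
$$
Multiply by $\cos j\theta_i$ and take linear combinations over $i$. This yields
$$
\frac\gamma{\sin\gamma}\cdot\frac{\eta_{j-1}+\eta_{j+1}}2=\eta_j-\sum_{k\le J/L}(-1)^k\tilde c_k\,\frac{\eta_{j-kL}+\eta_{j+kL}}2 .
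$$
The right side has absolute value at least $\|\eta\|_\infty\gamma\cot\gamma$, and the claim follows. $\square$

**Theorem 3.** *Suppose that $S\subset(J,n-J]$ contains no two adjacent indices, and that*
$$
\Lambda:=\frac{\kappa(x)}{1+\sec\gamma}>1 .
$$
*Then the following statements hold.*

*(i) The signal $x$ is not a stationary point of $(P_\epsilon)$, and no sequence generated by (2) converges to it.*

*(ii) If $x^{(0)}=x$, then*
$$
\|x^{(1)}\|_2\ge\Lambda\|x\|_2\qquad\text{and}\qquad\tau_2(x^{(k)})\le\frac{2\Lambda-1}{\Lambda^2}\,\tau_2(x)\quad\text{for all }k\ge1 .
$$

*Proof.* Suppose that $\eta=\xi-\lambda x\in\mathcal R$, with $\|\xi\|_\infty\le1$ and $\lambda>0$. If $\|\eta\|_\infty>1$, the maximum is attained at some $j\in S$. The neighbors of $j$ lie outside $S$, so $|\eta_{j\pm1}|\le1$. Lemma 6 thus gives $\|\eta\|_\infty\le\sec\gamma$ in all cases, and hence
$$
\lambda\|x\|_\infty\le1+\sec\gamma. \tag{16}
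$$

Item (i): The value $\lambda=\|x\|_1/\|x\|_2^2$ violates (16), so the inclusion in (F2) fails at $x$. If $x^{(k)}\to x$, passing to the limit along a subsequence in (F3) would give that inclusion.

Item (ii): By (F3), inequality (16) holds for $\lambda=\tau_2(x)/\|x^{(1)}\|_1$. Since $\tau_2(x)\|x\|_\infty=\kappa(x)\|x\|_1$, we get $\|x^{(1)}\|_1\ge\Lambda\|x\|_1$. By (F4), $\tau_2(x^{(1)})\le\tau_2(x)$, so $\|x^{(1)}\|_2\ge\Lambda\|x\|_2$.

It follows that $\|x^{(1)}-x\|_2/\|x^{(1)}\|_2\ge1-1/\Lambda$. Using (F4) again gives $\alpha^{(k)}\le\alpha^{(1)}\le\tau_2(x)\big(1-(1-1/\Lambda)^2\big)$. $\square$

### 5.2 Local Convergence

We return to $\epsilon=0$ and uniformly distributed $w$.

**Theorem 4.** *Let $\kappa_0<1+\cosh(2\pi/E)$. There are constants $\Delta$ and $C$, absolute if $\kappa_0\le2$ and depending on $E$ and $\kappa_0$ otherwise, with the following property. Let $x$ be $\Delta$-separated with $\kappa(x)\le\kappa_0$, and let $m\ge Cs\log(2s)\log n$. With probability at least $1-1/n$, the signal $x$ is a strict local minimizer of $(P_0)$, and $x^{(k+1)}=x$ in (2) whenever $x^{(k)}$ is sufficiently close to $x$.*

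*Proof.* Put $\lambda=\|x\|_1/\|x\|_2^2$ and $r_i=\sigma_i-\lambda x_i$ for $i\in S$. Then $|r_i|\le\max\{1,\kappa_0-1\}$. We first find $\eta\in\mathcal R$ satisfying (15). For $\kappa_0\le2$, this was done in the proof of Theorem 2.

For $\kappa_0>2$, choose $\nu\in(0,1)$ with $\cosh(2\pi\nu/E)\ge\kappa_0-1$, and let
$$
P(t)=\cos\!\big(2\pi\nu\sqrt{t^2-E^{-2}}\big)\,K\big((1-\nu)t\big).
$$
The first factor is the classical Akhiezer–Levin extremal function. It is entire of exponential type $2\pi\nu$ and bounded on $\mathbb R$. By the Paley–Wiener theorem, $P$ is a Schwartz function with spectrum in $[-1,1]$. We have $P(0)=\cosh(2\pi\nu/E)\ge|r_i|$. For $|t|\ge1/E$ we have $|P(t)|\le1-2\delta$, where $\delta=c_0(1-\nu)^2/(2E^2)$. Lemma 4, with this $\delta$ and the profiles $r_iP/P(0)$, gives (15).

Another $s$ uses of (15), with $r=e_i$, show that the columns indexed by $S$ are independent. The total failure probability is at most $(s+1)n^{-4}\le1/n$.

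By independence of these columns and (15), there is $c>0$ such that
$$
\sum_{j\notin S}(|v_j|-\eta_jv_j)\ge c\|v\|_2\qquad\text{for all }v\in\operatorname{Ker}(A).
$$
Since $\langle\eta,v\rangle=0$, we obtain
$$
\|x+v\|_1-\|x\|_1\ge\sum_{i\in S}\sigma_iv_i+\sum_{j\notin S}|v_j|\ge\lambda\langle x,v\rangle+c\|v\|_2 .
$$
Convexity of the square then gives
$$
\|x+v\|_1^2\ge\|x\|_1^2+2\tau_2(x)\langle x,v\rangle+2c\|x\|_1\|v\|_2. \tag{17}
$$
Hence
$$
\|x+v\|_1^2-\tau_2(x)\|x+v\|_2^2\ge2c\|x\|_1\|v\|_2-\tau_2(x)\|v\|_2^2,
$$
which is positive for small $v\ne0$. So $x$ is a strict local minimizer.

By (17), $x$ is also the unique minimizer in (2) as soon as $\|\alpha^{(k)}x^{(k)}-\tau_2(x)x\|_2<c\|x\|_1$. This holds when $x^{(k)}$ is close to $x$. $\square$

For $L=\lfloor E/2\rfloor-1$, the bounds $1+\cosh(2\pi/E)$ and $1+\sec(\pi/L)$ in Theorems 4 and 3 both equal
$$
2+\frac{2\pi^2}{E^2}+O(E^{-3}).
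$$
Since $\kappa(x)\le(1+\sqrt s)/2$ by [12], Theorem 4 with $\kappa_0=2$ covers all amplitudes when $s\le9$.

## 6 Consequences for the Standard Test Signals

Two amplitude laws are commonly used with the matrix (1). The *log-uniform* law of [5, 11] has $|x_i|=10^{DU_i}$, where the $U_i$ are independent and uniform on $[0,1]$, and $D\ge1$ controls the dynamic range. The *Gaussian* law of [9, 11] has independent standard normal $x_i$.

In this section $\epsilon=0$, $E\ge12$ is fixed, and $L=\lfloor E/4\rfloor$. Enlarge $\Delta_0$ and $C_0$ so that they also serve in Theorem 4 with $\kappa_0=2$. We assume that $x$ is $\Delta_0$-separated with $S\subset(J,n-J]$, that $m\ge C_0s\log(2s)\log n$, and that $w$ is uniform and independent of the amplitudes. As in [5], the iteration (2) starts from the basis pursuit solution.

**Corollary 2.** *With probability at least $1-1/n$, basis pursuit returns $x$. Moreover, the following statements hold.*

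*(i) For log-uniform amplitudes, $x$ solves $(P_0)$ with probability at least $1-1/n-1.05\,s/D$. The probability that it does so tends to zero as $s/D\to\infty$.*

*(ii) For log-uniform amplitudes with $D$ fixed and $s\to\infty$, with probability tending to one, $x$ is a strict local minimizer that is not global, and $x^{(k)}=x$ for all $k$.*

*(iii) For Gaussian amplitudes and $s\to\infty$, the relative error $\|x^{(1)}-x\|_2/\|x\|_2$ tends to infinity in probability. For each $\delta>0$, with probability tending to one,*
$$
\|x^{(k)}-x\|_2\ge(1-\delta)\|x\|_2\qquad\text{for all }k\ge1 .
$$

*Proof.* The first assertion is Theorem 2 with $\alpha=0$.

Item (i): Put $Y=\|x\|_1/\|x\|_\infty-1$, so that $1+Y\le\tau_2(x)\le(1+Y)^2$. If $s=1$, then $Y=0$. For $s\ge2$,
$$
\mathbb EY=s(s-1)\int_0^1u^{s-2}\int_0^u10^{-D(u-y)}\,dy\,du\le\frac s{D\log10}.
$$
Markov's inequality gives $\Pr(Y>\sqrt2-1)\le1.05\,s/D$, and Theorem 2 gives the lower bound.

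In the other direction, $1+Y\ge\sum_i10^{-D(1-U_i)}$. This sum has mean at least $0.9\,s/(D\log10)$, and its variance is at most its mean. So $\tau_2(x)\to\infty$ in probability as $s/D\to\infty$, and Corollary 1 applies.

Item (ii): With $R=10^D$, we have $\mathbb E|x_i|=(R-1)/\log R$ and $\mathbb Ex_i^2=(R^2-1)/(2\log R)$. Also $\|x\|_\infty\to R$. Hence, in probability,
$$
\kappa(x)\to\frac{2R}{R+1}<2 .
$$
The claim follows from Theorem 4 and item (i).

Item (iii): Here $\kappa(x)/\sqrt{\log s}\to2/\sqrt\pi$ in probability, so $\Lambda\to\infty$ in Theorem 3. This gives the first claim, together with $\tau_2(x^{(k)})\le2s/\Lambda$ for all $k\ge1$. Splitting the entries of $x$ at a fixed level $M$, we find
$$
\frac{|\langle x,x^{(k)}\rangle|}{\|x\|_2\|x^{(k)}\|_2}\le\frac{M\sqrt{2s/\Lambda}}{\|x\|_2}+\frac{\big(\sum_{|x_i|>M}x_i^2\big)^{1/2}}{\|x\|_2}.
$$
The first term tends to zero in probability. The second tends to a constant that is arbitrarily small for large $M$. Neither depends on $k$, so (7) finishes the proof. $\square$

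Thus the number of log-uniform spikes that the model recovers is of order $D$, and further measurements within the stated range do not increase it. Beyond that level the algorithm can still return the ground truth, because it stops at a nonglobal local minimizer.

## 7 Conclusion

On oversampled DCT matrices, the $\tau_2$-model recovers well-separated signals only up to effective sparsity $2+O(E^{-2})$. The ground truth remains a local minimizer up to $\kappa(x)=2+2\pi^2E^{-2}+O(E^{-3})$. These statements about minimizers apply equally to the $\ell_1/\ell_2$-model and to the powers of the ratio proposed in [5]. On these matrices, a global solver would lose signals that basis pursuit already recovers.

Several questions remain. We have not decided what happens in the two narrow windows around the thresholds. The constants in Theorems 2 and 4 are not explicit, and we do not claim those theorems at the experimental size $64\times1024$ with separation $2E$, although Theorem 1 does apply there. Our results also do not cover box or sign constraints, which exclude the unbounded directions used in (F1). Nor do they explain the trials in which the iteration repairs an inexact basis pursuit solution.
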